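# AnyGap Bandit: The Optimal Price of Natural Splits in Approximate Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers adaptively sampling $K$ distributions (arms) to divide them into correctly ordered tiers whose boundaries are not prescribed. We name this the AnyGap-bandit problem. The benchmark is an oracle that is told which boundaries are cheapest to certify. Cutting at the largest gap, as in the MaxGap bandit, can cost order $K$ times more than this oracle. We determine the best possible factor up to logarithms. For one split it is $K^{1/3}$. For $k\le K/2$ splits it is $k+\min\{(Kk^2)^{1/3},K^{2/5}\}$. If a fixed fraction of the splits may be missed, it is $\min\{(Kk^2)^{1/3},(K/k)^{4/9}\}$. For tiers of at most about $w$ arms, it is $w^{1/3}$. The upper bounds come from one method, which finds wide gaps in random subsamples and cuts them at random thresholds. The lower bounds hold even when the oracle's cost is known.

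## 1 Introduction

Suppose that we can sample $K$ unknown distributions and wish to arrange them in tiers, so that every mean in a tier exceeds every mean in the next. If the tier sizes are prescribed, the sample complexity is known up to logarithmic factors [2, 3]. It depends heavily on the prescription. A boundary in a sparse region of the means is cheap, while a boundary one rank away may fall between two nearly tied arms. The experimenter does not know which is which.

Katariya, Tripathy and Nowak [1] therefore asked for algorithms that find natural splits by themselves. They proposed finding the largest gap between adjacent means, and recursing when more groups are wanted. In their illustration, street scenes fall into three safety levels that would be easy to separate if the sizes of the levels were known.

We address the question behind that proposal: *how much more does it cost to find easy splits than to verify them when their ranks are given?* We show that the extra cost is polynomial, and we find its exponents.

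### 1.1 Notation and Problem Statement

There are $K\ge2$ arms with 1-sub-Gaussian rewards and means $\mu_1,\dots,\mu_K$. Ties are allowed. This includes ranking by Borda scores from pairwise comparisons.

A *cut* is a nonempty proper set $S\subset[K]$ with $\min_{i\in S}\mu_i>\max_{i\notin S}\mu_i$. Cuts correspond to gaps between adjacent distinct means. A *tiering* $\mathcal T$ is a set of cuts, and $k$ cuts divide the arms into $k+1$ ordered tiers. Let $\Delta_i(\mathcal T)$ be the distance from $\mu_i$ to the nearest mean in another tier, and let
$$H(\mathcal T)=\sum_{i=1}^K\Delta_i(\mathcal T)^{-2}.$$
This is the usual complexity of finding $\mathcal T$ when its tier sizes are given [2, 3]. It is monotone and subadditive in the set of cuts. The oracle's costs are
$$H_k=\min\{H(\mathcal T):\mathcal T\text{ has }k\text{ cuts}\},\qquad G_w=\min\{H(\mathcal T):\text{all tiers have at most }w\text{ arms}\},$$
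where $\min\emptyset=\infty$. For integers $1\le k,w<K$ and $\alpha\in(0,1)$, we study three tasks.

- **Exact:** return at least $k$ cuts. The benchmark is $H=H_k$.
- **Most:** return at least $(1-\alpha)k$ cuts. The benchmark is $H=H_k$.
- **Size:** return a tiering whose tiers have at most $(1+\alpha)w$ arms. The benchmark is $H=G_w$.

In every task, all returned cuts must be exactly right, except with probability $\delta\le1/2$. The *price* of a task is the least factor $\Pi\ge1$ for which $\widetilde O(K+\Pi H)$ samples suffice on every instance. Here $\widetilde O$ hides powers of $\log(K\log(e+H)/\delta)$ and of $1/\alpha$.

### 1.2 Comparison to a Naive Algorithm: Cut at the Largest Gaps

Uniform sampling reveals the $k$ largest gaps after $\widetilde O(K+K/\Delta^2)$ samples, where $\Delta$ is the $k$-th largest gap. Since $H_k\ge\Delta^{-2}$, the price of Exact is at most $K$.

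Adaptive sampling cannot improve this factor if it must return the largest gap. Put $K/2$ means at $0$ and the others at $2\sigma,3\sigma,\dots,(K/2+1)\sigma$, with $\sigma$ small. Separating the top arm has complexity $O(\sigma^{-2})$. The largest gap is $(0,2\sigma)$, and moving any one arm from $0$ to $2\sigma$ changes its cut. Every MaxGap algorithm therefore needs $\Omega(K\sigma^{-2})=\Omega(KH_1)$ samples. The cost of a cut depends on how many arms are near it, as well as on its width.

### 1.3 Summary of Main Results and Paper Organization

Define
$$\Phi(K,k)=k+\min\{(Kk^2)^{1/3},K^{2/5}\},\qquad \Psi(K,k)=\min\{(Kk^2)^{1/3},(K/k)^{4/9}\}.$$
We prove upper and lower bounds that give the following prices, up to logarithmic factors.

| Task | Range | Price |
|---|---|---|
| Exact | $k\le K^{1/10}$ | $(Kk^2)^{1/3}$ |
| Exact | $K^{1/10}\le k\le K^{2/5}$ | $K^{2/5}$ |
| Exact | $K^{2/5}\le k\le K/2$ | $k$ |
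| Most | all $k$ | $\Psi(K,k)$ |
| Size | $w\le K/4$ | $w^{1/3}$ |

The first three rows are the regimes of $\Phi$. In particular, top-$m$ identification with a free choice of $m$ costs a factor $K^{1/3}$ more, in the worst case, than top-$m$ identification with the best $m$ given.

Section 3 presents the algorithms and Section 4 their subroutines. Section 5 states the upper bounds, including an anytime version that needs no $k$. Section 6 states the lower bounds. The appendices contain the proofs.

## 2 Related Work

The closest work is the MaxGap bandit [1], from which we take the question and the certification of gaps by disjoint confidence intervals. Single-linkage bandit clustering [9] also cuts at the largest gaps when the arms are one-dimensional. Other bandit clustering models assume that arms in a cluster share a mean [10]. In all of these the target partition is unique, and it need not be the cheapest one.

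For prescribed boundaries, nearly matching bounds are known for top-$m$ identification [4, 5, 6] and coarse ranking [2, 3]. For the best arm, the remaining logarithmic factors were recently settled [7, 8]. These results describe our oracle, but do not say how to choose its boundaries.

Our tasks have several correct answers. Degenne and Koolen [11] showed that, for a fixed instance of such a problem, the expected cost as $\delta\to0$ is governed by the easiest answer. That limit hides the cost of searching for this answer, which is our subject. Search costs for finding good arms are studied in [12], using random subsets of all sizes.

Several of our tools are standard. Using a random subsample to divide ordered data into small blocks goes back to selection algorithms and $\varepsilon$-nets [13, 14]. Random thresholds are used to avoid borderline cases in replicable learning [15] and in multi-player bandits [16, 17]. Here they provide a noisy counterpart of the pigeonhole argument recalled in [1, Section 1.2]. Our lower bounds use the usual divergence decomposition [18].

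## 3 AnyGap Bandit Algorithms

The algorithms keep a confidence interval for each arm. A cut is *certified* when the intervals on one side of it lie strictly above those on the other. Sampling is done by *probes*, each of which has a *charge*. Probes and the subroutines Sieve and Split are defined in Section 4.

Let $N$ be the least power of two with $N\ge K$. The *levels* are $n=N,N/2,\dots,1$. Let $\lambda=1+\log_2N$ be their number, and put $a=40\lambda$. Set
$$\Pi=\Phi(K,k)\ \text{(Exact)},\qquad \Pi=\alpha^{-1}\Psi(K,k)\ \text{(Most)},\qquad \Pi=\alpha^{-2}w^{1/3}\ \text{(Size)}.\tag{1}$$
Let $C_0$ be a sufficiently large absolute constant.

**Algorithm 1: AnyGapSieve.** For $h=1/\Pi,2/\Pi,4/\Pi,\dots$, repeat the following steps $\lceil C_0\log(K/\delta)\rceil$ times.

1. If the certified cuts solve the task, return them.
2. Run CountPass (for Exact and Most) or SizePass (for Size) with fresh randomness. Abandon the pass just before its total charge would exceed $C_0\lambda^5\Pi h$.

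A pass works on a set $U$ of arms and has two integer parameters $j,\omega\ge1$. For each level $n$ it draws a set $P_n\subseteq U$ of *pivots*, including each arm independently with probability $1/n$. Thus $P_1=U$. It uses the radii
$$r_n=\sqrt{\frac{\varphi(n)}{2^{14}\lambda h}},\qquad \varphi(n)=\max\big\{n,\ j\min\{n,\omega^{1/3}n^{2/3}\}\big\}.\tag{2}$$
Note that $r_n\le r_{2n}\le\sqrt2\,r_n$. Starting from $Z_{2N}=\mathbb R$, the call Sieve$(n)$ produces a set $Z_n\subseteq Z_{2n}$ of locations that are far from the pivots of level $n$.

### 3.1 Number of Tiers: CountPass

**Algorithm 2: CountPass.**

1. Let $U=[K]$ and $\omega=1$. Let $j$ be $k$ minus the number of certified cuts. Let $n_0$ be the largest power of two not exceeding $(K/j)^{1/3}$.
2. For $n=N,N/2,\dots,1$:
   - Run Sieve$(n)$.
   - If $n\le n_0$ and $Z_n$ has at least $32k$ bounded components, choose $j$ of them uniformly at random. Run Split$(A,n)$ on the set $A$ of their midpoints, and end the pass.

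### 3.2 Size of Tiers: SizePass

**Algorithm 3: SizePass.**

1. Let $U$ be the union of the current tiers that have more than $(1+\alpha)w$ arms. Let $j=\lceil |U|/(6w)\rceil$, $\omega=\lceil\alpha w\rceil$ and $v=\alpha w/2$.
2. Let $n_0$ be the largest power of two not exceeding $\max\{1,\alpha w^{1/3}/(2a)\}$. Let $b=\max\{1,\lfloor v/(an_0)\rfloor\}$.
3. Run Sieve$(n)$ for $n=N,N/2,\dots,n_0$.
4. For $z\in Z_{n_0}$, let $R(z)$ be the number of arms in $P_{n_0}$ whose confidence intervals lie below $z$. Form $A$ by choosing one point of $Z_{n_0}$ for each value taken by $\lfloor R(z)/b\rfloor$. Run Split$(A,n_0)$.

## 4 Confidence Bounds for Cuts

To probe arm $i$ at precision $s>0$, put
$$u=\max\{0,\lceil\log_2(1/s)\rceil\},\qquad t_u=\lceil2\cdot4^u\log(8K(u+1)^2/\delta)\rceil.$$
The probe returns the average $y$ of the first $t_u$ samples of the arm, drawing more samples if necessary. Its charge is $s^{-2}$. The confidence interval $I_i$ is the intersection of all intervals $[y-s,y+s]$ obtained so far for arm $i$.

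Let $\mathcal E$ be the event that, for all $i$ and $u$, the average of the first $t_u$ samples of arm $i$ is within $2^{-u}$ of $\mu_i$. The sub-Gaussian tail bound and a union bound give $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$ we always have $\mu_i\in I_i$. Since samples are reused, probes of total charge at most $W$ draw
$$O\big((K+W)\log(K\log(e+W)/\delta)\big)\tag{3}$$
samples.

**Refine$(i,A,\varepsilon)$.** Start with the least $s\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ such that $s\ge r_N$. Probe arm $i$ at precision $s$. If the answer satisfies $\operatorname{dist}(y,A)>3s$, *dismiss* the arm and stop. Otherwise, stop if $s=\varepsilon$, and repeat with $s/2$ if not.

**Sieve$(n)$.** Run Refine$(i,Z_{2n},r_n)$ for every $i\in P_n$. For each arm that is not dismissed, remove $[y-3r_n,y+3r_n]$ from $Z_{2n}$, where $y$ is its last answer. The remaining set is $Z_n$.

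**Split$(A,n)$.** For each $z\in A$, draw a threshold $x_z$ uniformly from $[z-r_n,z+r_n]$. Run Refine$(i,\{x_z:z\in A\},r_n/(64an))$ for every $i\in U$.

Apart from reading samples, a pass takes time polynomial in $K$.

## 5 Analysis

We state the guarantees first and then explain the exponents.

**Theorem 1.** *With probability at least $1-\delta$, every cut that AnyGapSieve ever certifies is a true cut.*

**Theorem 2.** *Consider any of the three tasks, with finite benchmark $H$ and with $\Pi$ as in (1). With probability at least $1-\delta$, AnyGapSieve solves the task using*
$$O\Big((K+\Pi H)\,\log^5K\,\log^2\frac{K\log(e+\Pi H)}{\delta}\Big)$$
*samples.*

**Corollary 1.** *For each $\alpha$ there is an algorithm that takes no $k$ and has the following property with probability at least $1-\delta$. It reports only true cuts, and for every $k$ it has reported at least $(1-\alpha)k$ cuts after $\widetilde O(K+K^{2/5}H_k)$ samples.*

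For intuition, rescale so that $H=1$ and ignore logarithms. At most $s^2$ arms lie within distance $s$ of an oracle cut. A subsample taken at rate $1/n$ therefore has a gap of width $\sqrt n$ there. Locating all such gaps costs $(K/n)\cdot(1/n)$.

The algorithm need not decide which of these gaps holds the oracle's cut. Each contains at most about $n$ arms, so a random threshold in it is typically $1/\sqrt n$ away from all of them, and costs about $n$ to certify. For $j$ cuts the total is $K/n^2+jn$, whose minimum is $(Kj^2)^{1/3}$.

For larger $j$ there is a second constraint. Placing $\ell$ cuts in an interval of width $s$ costs the oracle $\ell^3/s^2$. This forces most of its cuts into subsample gaps of width $\sqrt j\,n^{1/3}$. The total becomes $K/(jn^{5/3})+n^{4/3}$, whose minimum is $(K/j)^{4/9}$.

Finally, there may be too few wide gaps to supply the missing cuts. Then there are only $O(k)$ of them, and the algorithm follows all of them down to level 1 at cost $O(1)$ each. This gives the term $k$ in $\Phi$.

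## 6 Minimax Lower Bound

In this section all arms are Gaussian with unit variance. The first result is a standard change of measure. It shows that no algorithm for Exact can beat $H_k$ on any instance when $\delta$ is polynomially small.

**Proposition 1.** *Let $\delta\le(2K)^{-8}$. Suppose that on every instance an algorithm returns a false cut with probability at most $\delta$. Then on every instance, with probability at least $1/2$, it either does not stop or returns a tiering $\mathcal T$ after at least $\frac12H(\mathcal T)\log(1/\delta)$ samples.*

The main lower bound shows that the factors in Theorem 2 are necessary.

**Theorem 3.** *For each $\alpha\in(0,1)$ there is $c>0$ with the following property. Let*

- *$\Pi'=\Phi(K,k)$ for Exact with $k\le K/2$;*
- *$\Pi'=\Psi(K,k)$ for Most;*
- *$\Pi'=w^{1/3}/\log K$ for Size with $w\le K/4$.*

*Assume $c\Pi'\ge1$. For every $H>0$, any algorithm that draws at most $c\Pi'H$ samples fails with probability more than $1/10$ on some instance whose benchmark is at most $H$.*

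The algorithm may know $H$. By truncation, the bound also applies to fixed-confidence algorithms with $\delta\le1/10$. When $c\Pi'<1$, Theorem 2 already gives $\widetilde O(K+H)$. Taking $k=\lceil K^{1/10}\rceil$ shows that the exponent $2/5$ in Corollary 1 is optimal.

*Proof Outline:* Start with evenly spaced means and perturb them at random, so that each cut requires learning the order of a neighboring pair. Replace a few random blocks of $g$ arms by *valleys*, in which most arms are moved aside. A valley offers up to $g^{1/3}$ cuts whose total cost is $1/g$ times that of one ordinary cut. The oracle uses the valleys. An algorithm must either pay for ordinary cuts or inspect a constant fraction of the blocks, and $g$ is chosen to balance these costs. The term $k$ comes from hiding one cut among $k-1$ otherwise tied pairs. Appendix C gives the details.

## 7 Conclusion

We determined the price of letting the data choose the boundaries of an approximate ranking. It is $K^{1/3}$ for one split, and at most $K^{2/5}$ for any number of splits when a small fraction may be missed. The largest-gap rule can pay a factor $K$. Our results are theoretical, and we have not optimized constants or logarithms. The sharp logarithmic factors, and the price of Exact for $k>K/2$, remain open.

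## Appendix A. Details for Section 4: Confidence Bounds for Cuts

In Appendices A and B we fix the reward sequences of all arms and assume $\mathcal E$. Probabilities then refer only to the algorithm's own randomness. The letter $C$ denotes absolute constants that do not depend on $C_0$. We analyze a pass as if it had no charge limit, and bound separately the probability that it exceeds the limit. In this appendix all arms belong to $U$.

**Lemma 1.** *If Refine$(i,A,\varepsilon)$ dismisses $i$, every point of $A$ is more than $2\varepsilon$ from $I_i$. Otherwise $I_i\subseteq[y-\varepsilon,y+\varepsilon]$, where $y$ is the last answer. The charge is at most*
$$C\big(r_N^{-2}+\max\{\varepsilon,\operatorname{dist}(\mu_i,A)\}^{-2}\big).$$

*Proof.* The first two claims follow from the stopping rule. If $s\ge\varepsilon$ is the last precision, the charge is at most $\frac43s^{-2}$. Either this was the first probe, so $s\ge r_N$, or the probe at precision $2s$ did not dismiss the arm, so $\operatorname{dist}(\mu_i,A)\le8s$. ∎

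**Lemma 2.** *After Sieve$(n)$ the following hold.*

1. *For $m\ge n$ and $i\in P_m$, every point of $Z_n$ is more than $2r_m$ from $I_i$.*
2. *If $|x-\mu_i|>4r_m$ for all $m\ge n$ and $i\in P_m$, then $x\in Z_n$.*
3. *The mean of a pivot of level at least $n$ lies between any two components of $Z_n$, and on each side of any bounded component.*

*Proof.* Part 1 follows from Lemma 1 and the definition of the removed intervals. The interval removed for $i\in P_m$ lies within $4r_m$ of $\mu_i$, which gives part 2. It also contains $\mu_i$ and is disjoint from $Z_n$, which gives part 3. ∎

Order the arms by their means, breaking ties arbitrarily. Let $\mathcal G$ be the event that, at every level $n$, we have $|P_n|\le a|U|/n$ and every run of $an$ consecutive arms meets $P_n$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le\lambda/a+\lambda Ke^{-a}\le1/20.$$
On $\mathcal G$, for every integer $b\ge1$,
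$$\text{an interval containing fewer than $b$ arms of $P_n$ contains fewer than $abn$ arms.}\tag{4}$$
Here an interval contains an arm if it contains its mean. Define
$$D(q)=\sum_{\text{levels }m}\frac{\min\{|U|,aqm\}}{r_m^2}.$$

**Lemma 3.** *Assume $\mathcal G$. If $A\subseteq Z_n$ meets at most $q$ components of $Z_n$, where $q\ge1$, then*
$$\sum_{i\in U}\big(r_N^{-2}+\max\{r_n,\operatorname{dist}(\mu_i,A)\}^{-2}\big)\le3D(q).$$
*In particular, if $n<N$ and $Z_{2n}$ has at most $q$ components, then Sieve$(n)$ has charge at most $CD(q)$.*

*Proof.* For $m\ge n$, the open $2r_m$-neighborhood of a component of $Z_n$ is an interval with no arm of $P_m$. By (4), at most $\min\{|U|,aqm\}$ arms satisfy $\operatorname{dist}(\mu_i,A)<2r_m$.

Assign each arm to the least level $m\ge n$ at which this inequality holds. Then $\max\{r_n,\operatorname{dist}(\mu_i,A)\}\ge r_m$, because $2r_{m/2}\ge r_m$. These terms sum to at most $D(q)$. The unassigned arms and the terms $r_N^{-2}$ contribute at most $2|U|r_N^{-2}\le2D(q)$.

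For the last claim, apply this bound at level $2n$ with $A=Z_{2n}$, and use Lemma 1 and $r_{2n}\le\sqrt2\,r_n$. ∎

Call a threshold *clear* if it lies outside $I_i$ for every $i\in U$.

**Lemma 4.** *Fix the pivots, assume $\mathcal G$, and let $A\subseteq Z_n$ have at most $q$ points. After Split$(A,n)$, each $x_z$ is clear with probability at least $31/32$. The expected charge is at most $C(D(q)+qa^2n^2/r_n^2)$.*

*Proof.* Let $\varepsilon=r_n/(64an)$. Call a pair $(i,z)$ *near* if $|\mu_i-z|<2r_n$. By Lemma 2(1) and (4), each $z$ belongs to fewer than $an$ near pairs.

If $x_z\in I_i$, Lemma 1 gives $|x_z-\mu_i|\le2\varepsilon$, so $(i,z)$ is near. Hence $x_z$ fails to be clear with probability at most $an\cdot4\varepsilon/(2r_n)=1/32$.

The charge for arm $i$ is at most $C(r_N^{-2}+\max_z\max\{\varepsilon,|\mu_i-x_z|\}^{-2})$. If $(i,z)$ is not near, then
$$|\mu_i-x_z|\ge\tfrac12|\mu_i-z|\ge\tfrac12\max\{r_n,\operatorname{dist}(\mu_i,A)\}.$$
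By Lemma 3, these pairs and the terms $r_N^{-2}$ contribute at most $CD(q)$. Each of the at most $qan$ near pairs satisfies
$$\mathbb E\max\{\varepsilon,|\mu_i-x_z|\}^{-2}\le\frac1{2r_n}\int_{\mathbb R}\frac{dt}{\max\{\varepsilon,|t|\}^2}=\frac{128an}{r_n^2}.\qquad∎$$

Call a point $x$ *safe* if $|x-\mu_i|>4r_n$ for every level $n$ and every $i\in P_n$. By Lemma 2(2), safe points are never removed. The next lemma is the reason for the choice (2).

**Lemma 5.** *Let $\mathcal T$ be a tiering of all $K$ arms with $H(\mathcal T)\le h$. Let $X$ consist of the midpoints of the gaps of $j$ of its cuts. Suppose that at least $\omega$ arms of $U$ lie between any two points of $X$. Then the expected number of unsafe points of $X$ is at most $j/32$.*

*Proof.* Since $\operatorname{dist}(\mu_i,X)\ge\Delta_i(\mathcal T)/2$,
$$V:=\sum_{i\in U}\operatorname{dist}(\mu_i,X)^{-2}\le4h.$$
Fix a level $n$ and put $r=4r_n$. Let $e_n$ be the expected number of points of $X$ within $r$ of an arm of $P_n$. At most $Vr^2$ arms are within $r$ of $X$, so
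$$e_n\le jVr^2/n.\tag{5}$$

For a second bound, partition the line into half-open cells of length $r$. Consider the cells $c$ that contain $j_c\ge1$ points of $X$. Let $n_c$ be the number of arms within $r$ of $X\cap c$, and put $p_c=\min\{1,n_c/n\}$. Each arm is counted for at most three cells, so $\sum_cp_c\le3Vr^2/n$.

The arms between two consecutive points of $X$ at distance $d$ contribute at least $4\omega/d^2$ to $V$. The $j_c-1$ spacings inside a cell sum to at most $r$. By convexity they contribute at least $4\omega(j_c-1)^3/r^2$. Hence
$$\sum_c(j_c-1)^3\le Vr^2/(4\omega).$$
Hölder's inequality and $p_c^{3/2}\le p_c$ now give
$$e_n\le\sum_cj_cp_c\le\sum_cp_c+\Big(\sum_c(j_c-1)^3\Big)^{1/3}\Big(\sum_cp_c\Big)^{2/3}\le\frac{5Vr^2}{\min\{n,\omega^{1/3}n^{2/3}\}}.\tag{6}$$
Together, (5) and (6) give $e_n\le5jVr^2/\varphi(n)\le320j/(2^{14}\lambda)$. Summing over the $\lambda$ levels proves the lemma. ∎

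## Appendix B. Details for Section 5: Accuracy and Sample Complexity

On $\mathcal E$ every confidence interval contains its mean, so every certified cut is true. This proves Theorem 1. For Theorem 2, we show that a pass makes constant relative progress once $h\ge H$.

### B.1 Sample Complexity of CountPass

**Lemma 6.** *Suppose that $h\ge H_k$ and the task is not yet solved. With probability at least $1/2$, CountPass stays within its charge limit and certifies at least $j/2$ new cuts.*

*Proof.* **Charge.** Assume $\mathcal G$. Here $\varphi(n)=\max\{n,jn^{2/3}\}$, and $n_0$ is within a factor two of $(K/j)^{1/3}$. Thus
$$\frac{jn_0^2}{\varphi(n_0)}\le\frac{K}{n_0\varphi(n_0)}=\min\Big\{\frac K{n_0^2},\frac K{jn_0^{5/3}}\Big\}\le C\Psi(K,j).\tag{7}$$
Since $\min\{K,km\}\le K^{1/3}(km)^{2/3}$, every level $m$ satisfies
$$\frac{\min\{K,km\}}{\varphi(m)}\le\beta:=\min\Big\{k,\frac{(Kk^2)^{1/3}}j\Big\}.$$
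It follows that $D(33k)\le C\lambda^3h\beta$. The pass has three kinds of charge.

- The levels $n\ge n_0$ cost at most $C\sum_{n\ge n_0}aK/(nr_n^2)\le C\lambda^2h\Psi(K,j)$, by (7).
- A level $n<n_0$ is reached only if $Z_{2n}$ has at most $32k+1$ components. By Lemma 3, these levels together cost at most $C\lambda^4h\beta$.
- Split is called at most once, with $j$ points and at a level $n\le n_0$. Since $n^2/\varphi(n)$ increases with $n$, Lemma 4 and (7) bound its expected charge by $C\lambda^3h(\beta+\Psi(K,j))$.

We next check that $\Psi(K,j)+\beta\le2\Pi$. A weighted geometric mean gives
$$\Psi(K,j)\le\big((Kj^2)^{1/3}\big)^{2/5}\big((K/j)^{4/9}\big)^{3/5}=K^{2/5}.\tag{8}$$
Also $\Psi(K,j)\le(Kk^2)^{1/3}$ and $\beta\le k$, which settles Exact. For Most we have $j>\alpha k$. Hence $\Psi(K,j)\le\Psi(K,k)/\alpha$ and $\beta\le(K/k)^{1/3}/\alpha\le\Psi(K,k)/\alpha$.

By Markov's inequality, for large $C_0$ the probability that $\mathcal G$ holds and the limit is exceeded is at most $1/10$.

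**Progress without Split.** At least $j$ cuts of an optimal tiering are uncertified at the start of the pass. Apply Lemma 5 to $j$ of them. With probability at least $15/16$, at least half of their midpoints are safe. If Split is not called, these midpoints lie in $Z_1$. Since $P_1=[K]$, Lemma 2(1) shows that they are clear, so their cuts are certified.

**Progress with Split.** Fix pivots for which $\mathcal G$ holds and Split is called at level $n$. The means of the pivots of levels at least $n$ divide the line into open intervals. By Lemma 2, the bounded components of $Z_n$ lie in distinct bounded intervals of this kind, and $x_z$ lies in the same interval as $z$. Clear thresholds therefore certify distinct cuts.

Fewer than $k$ of these intervals contain the gap of a cut certified before the pass. Each chosen component lies in such an interval with probability at most $1/32$. Its threshold fails to be clear with probability at most $1/32$. By Markov's inequality, fewer than $j/2$ new cuts are obtained with probability at most $1/8$.

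The total failure probability is at most $1/20+1/10+1/16+1/8<1/2$. ∎

### B.2 Sample Complexity of SizePass

Fix a tiering $\mathcal T^*$ attaining $G_w$. Removing a cut does not increase $H$, so we may assume that any two adjacent tiers of $\mathcal T^*$ together contain more than $w$ arms.

Call a current tier *large* if it has more than $(1+\alpha)w=w+2v$ arms. Call a cut of $\mathcal T^*$ *open* if it divides a large tier into two parts, each with more than $v$ arms. As more cuts are certified, the set of open cuts can only shrink. Let $Q$ be its size.

Consider a large tier with $t$ arms and $q$ open cuts. The tiers of $\mathcal T^*$ have at most $w$ arms, so $(q+1)w\ge t-2v>w$. This gives $q\ge1$ and $t\le3qw$. Every second open cut is more than $w$ ranks beyond the previous one, so $q\le2t/w+2\le4t/w$. Summing over large tiers gives
$$\frac{|U|}{3w}\le Q\le\frac{4|U|}w.\tag{9}$$
In particular, the task is solved when $Q=0$.

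**Lemma 7.** *Suppose that $h\ge G_w$ and $Q>0$. With probability at least $1/2$, SizePass stays within its charge limit and decreases $Q$ by at least $Q/48$.*

*Proof.* The definitions give
$$\frac{\alpha w^{1/3}}{4a}\le n_0\le\min\{\omega,w^{1/3}\},\qquad bn_0\ge\frac v{2a},\qquad |U|\le6wj.$$
They also imply that either $abn_0\le v$ or $b=n_0=1$.

**Charge.** Assume $\mathcal G$. Since $n_0\le\omega$, we have $\varphi(n_0)=jn_0$. The calls to Sieve cost at most
$$Ca|U|/(n_0r_{n_0}^2)\le C\lambda^2hw/n_0^2\le C\lambda^4\alpha^{-2}hw^{1/3}.$$
Next, $|A|\le|P_{n_0}|/b+1\le q':=25a^2j/\alpha$. For every level $m$,
$$\min\{|U|,aq'm\}\le25a^3\alpha^{-1}j\min\{\omega,m\}\le25a^3\alpha^{-1}\varphi(m).$$
Hence $D(q')\le C\lambda^5h/\alpha$. Also $q'a^2n_0^2/r_{n_0}^2\le C\lambda^5hn_0/\alpha$. By Lemma 4, the expected total charge is at most $C\lambda^5\Pi h$. For large $C_0$, the probability that $\mathcal G$ holds and the limit is exceeded is at most $1/10$.

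**Progress.** List the open cuts in order and take every second one, starting with the first. By (9) this gives at least $j$ cuts. Let $X$ consist of the midpoints of $j$ of them. Two points of $X$ in the same large tier have more than $w$ arms of $U$ between them. Two points in different large tiers have more than $2v=\alpha w$. So Lemma 5 applies.

Assume $\mathcal G$, and let $x\in X$ be safe. Then $x\in Z_{n_0}$, and some $z\in A$ satisfies $|R(z)-R(x)|<b$. By Lemma 2(1), $R$ counts exactly the means of $P_{n_0}$ below a point, and none of those means lies between $z$ and $x_z$. Thus fewer than $b$ arms of $P_{n_0}$ lie between $x$ and $x_z$.

It follows that at most $v$ arms of $U$ lie between $x$ and $x_z$. This is (4) when $abn_0\le v$, and there are no such arms when $b=n_0=1$. Since the cut at $x$ is open, $x_z$ has arms of the same large tier on both sides. That tier is already separated from all other arms by confidence intervals. So if $x_z$ is clear, it certifies a cut within $v$ ranks of $x$, and the cut at $x$ ceases to be open.

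By Lemmas 4 and 5 and Markov's inequality, the probability that $\mathcal G$ holds and more than half the cuts in $X$ remain open is at most $1/8$. By (9), $j/2\ge Q/48$. The total failure probability is at most $1/20+1/10+1/8<1/2$. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

Consider the first value $h\ge H$ used by Algorithm 1. It satisfies $\Pi h\le1+2\Pi H$. By Lemmas 6 and 7, each pass at this value succeeds with conditional probability at least $1/2$, and $O(\log K)$ successes solve the task. By a Chernoff bound, $\lceil C_0\log(K/\delta)\rceil$ passes suffice with probability at least $1-\delta/2$.

Summing the charge limits over all values up to $h$ gives a total charge of $O(\lambda^5(1+\Pi H)\log(K/\delta))$. Theorem 2 follows from (3) and $\mathbb P(\mathcal E^c)\le\delta/2$. ∎

For Corollary 1, run one copy of the algorithm for Most for each distinct integer $k'=\lceil(1+\alpha/2)^i\rceil<K$, $i\ge0$. Give each copy slack $\alpha/2$ and error probability $\delta/K$. Let the $O(\alpha^{-1}\log K)$ copies draw samples in turn, and report all their cuts.

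Given $k$, some copy has $k/(1+\alpha/2)\le k'\le k$. It returns at least $(1-\alpha/2)k'\ge(1-\alpha)k$ cuts. Since $H_{k'}\le H_k$, Theorem 2 and (8) give the sample bound. ∎

## Appendix C. Details for Section 6: Lower Bounds

Let $T_i$ be the number of samples of arm $i$. A transcript includes the algorithm's own randomness. We use Pinsker's inequality and the divergence decomposition [18, Lemma 15.1]. The latter states that, for an algorithm with a bounded number of samples, the transcript laws under unit-variance Gaussian means $\mu$ and $\nu$ satisfy
$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_\nu)=\tfrac12\sum_i\mathbb E_\mu[T_i](\mu_i-\nu_i)^2.\tag{10}$$

### C.1 Proof of Proposition 1

Fix arms $i,i'$ with $d=|\mu_i-\mu_{i'}|>0$, and let $n=\lfloor\log(1/\delta)/(2d^2)\rfloor$. Let $E$ be the event that the algorithm stops with $T_i\le n$ and puts $i$ and $i'$ in different tiers. Obtain $\nu$ from $\mu$ by moving $\mu_i$ to $\mu_{i'}$. Then $\mathbb P_\nu(E)\le\delta$.

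The event $E$ depends on arm $i$ only through its first $n$ samples. Their likelihood ratio has second moment $e^{nd^2}\le\delta^{-1/2}$ under $\nu$. By Cauchy–Schwarz, $\mathbb P_\mu(E)\le\delta^{1/4}$.

With probability at least $1-K^2\delta^{1/4}-\delta\ge1/2$, none of these events occurs and no false cut is returned. If the algorithm then returns $\mathcal T$, we have $T_i\ge\log(1/\delta)/(2\Delta_i(\mathcal T)^2)$ for every $i$. ∎

### C.2 Hidden Valleys

Fix integers $g\ge12$, $\ell\ge1$ and $M\ge1$ with $\ell^3\le g$ and $Mg\le K$. Fix $0<p\le1/2$ and $\sigma>0$. Divide the first $Mg$ indices into $M$ consecutive blocks of size $g$. Independently, each block is a *valley* with probability $p$. Arms outside valleys are *plain*. Draw independent uniform signs $\xi_1,\dots,\xi_K$, and assign means as follows.

- A plain arm $i$ has mean $\sigma(i+\xi_i)$.
- In a valley with indices $s+1,\dots,s+g$, the first $g-\ell-1$ arms have mean $\sigma s$. The last $\ell+1$ means are evenly spaced from $\sigma(s+g/3)$ to $\sigma(s+2g/3)$.

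The evenly spaced arms of a valley determine $\ell$ cuts. We bound the complexity of the tiering formed by these cuts.

The evenly spaced arms contribute at most $9(\ell+1)\ell^2/(\sigma g)^2\le18/(g\sigma^2)$. The other arms of the block contribute at most $9/(g\sigma^2)$. An arm $d\ge1$ blocks away has $\Delta_i\ge\sigma dg/4$, where the leftover indices are also grouped into blocks. Summing gives
$$H(\text{the $\ell$ cuts of one valley})\le80/(g\sigma^2).\tag{11}$$

**Lemma 8.** *Let $1\le k'<K$, and suppose an algorithm draws at most $t/\sigma^2$ samples. On this random instance, it returns a tiering with at least $k'$ cuts with probability at most*
$$0.78+32p\ell+\frac{8p\ell g\sqrt{Mt}}{k'}+\frac{1700\,t}{k'}.\tag{12}$$

*Proof.* We may assume that the output is always an ordered partition with at least $k'+1$ nonempty parts. Then at least $k'$ pairs $(i,i+1)$ have their two indices in different parts. Call the first $k'$ such pairs *claims*. A correct output orders every claim correctly.

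**Few valleys are used.** Let $E_b$ be the event that some claim has an index in block $b$, so that $\sum_b\mathbf 1_{E_b}\le2k'$. Let $S_b$ be the number of samples from block $b$. Let $\mathbb P_0^b$ and $\mathbb P_1^b$ be the transcript laws given that block $b$ is plain or a valley, respectively. Since $p\le1/2$,
$$\sum_b\mathbb P_0^b(E_b)\le4k',\qquad\sum_b\mathbb E_0^b[S_b]\le2t/\sigma^2.$$
Changing the type of block $b$ moves each of its means by at most $\sigma(g+1)$. Apply (10) conditionally on all signs and all other block types. Convexity of relative entropy gives
$$\mathrm{KL}(\mathbb P_0^b,\mathbb P_1^b)\le\sigma^2g^2\,\mathbb E_0^b[S_b].$$
Let $Y$ be the number of valleys that meet a claim. By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb EY=p\sum_b\mathbb P_1^b(E_b)\le p\big(4k'+g\sqrt{Mt}\big).\tag{13}$$

**Few signs are learned.** For a plain arm $i$, let $L_i=2\sigma\sum_y(y-\sigma i)$, where the sum is over its observed rewards. Given the block types and the transcript, the likelihood factorizes over arms. The signs of the plain arms are therefore conditionally independent, with log-odds $L_i$ and means $\tanh(L_i/2)$.

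Each sample of a plain arm $i$ increases $\xi_iL_i$ by $2\sigma^2$ in conditional expectation. Hence
$$\mathbb E\sum_{i\text{ plain}}L_i\tanh(L_i/2)=\mathbb E\sum_{i\text{ plain}}\xi_iL_i\le2t.$$
So the number $Y'$ of plain arms with $|L_i|\ge0.1$ satisfies
$$\mathbb EY'\le2t/(0.1\tanh0.05)\le401\,t.\tag{14}$$

**Some claim is a guess.** Call a claim *weak* if both its arms are plain and both have $|L_i|<0.1$. Weakness is determined by the block types and the transcript. The signs $(\xi_i,\xi_{i+1})=(1,-1)$ and $(-1,1)$ give opposite orders for the pair. Given the types and the transcript, a weak claim is therefore wrong with probability at least $(1+e^{0.1})^{-2}>0.22$. Thus the probability that the output is correct and has a weak claim is at most $0.78$.

In a correct output, the two arms of a claim have distinct means. Each valley then meets at most $\ell+3\le4\ell$ claims. If no claim is weak, it follows that $k'\le4\ell Y+2Y'$. Hence $Y\ge k'/(8\ell)$ or $Y'\ge k'/4$. Markov's inequality with (13) and (14) gives (12). ∎

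### C.3 Proof of Theorem 3

Let $c_1>0$ be a small constant depending only on $\alpha$. By taking $c$ small, the assumption $c\Pi'\ge1$ makes $K$ and the parameter $g$ below as large as needed.

**Most.** Take
$$g=\lfloor(K/k)^{1/3}\rfloor,\quad M=kg^2,\quad\ell=\min\{k,\lfloor g^{1/3}\rfloor\},\quad p=\frac{20}{\ell g^2},\quad k'=\lceil(1-\alpha)k\rceil,\quad t=c_1k.$$
The last three terms of (12) sum to at most $640/g^2+(160\sqrt{c_1}+1700c_1)/(1-\alpha)$, which we can make at most $0.02$. So an algorithm with $t/\sigma^2$ samples fails with probability at least $0.2$.

The number of valleys is binomial with mean $20k/\ell\ge20$. By Chebyshev's inequality, it is at least $k/\ell$ with probability at least $0.94$. In that case, (11) applied to $\lceil k/\ell\rceil$ valleys gives $H_k\le160k/(\ell g\sigma^2)$. Choose $\sigma$ to make this bound equal to $H$.

With probability at least $0.14$, the algorithm fails and $H_k\le H$. So it fails with probability more than $0.1$ on some fixed instance with $H_k\le H$. The budget is $t/\sigma^2=c_1\ell gH/160$, and $\ell g$ is within a constant factor of $\min\{kg,g^{4/3}\}$, hence of $\Psi(K,k)$. This argument required only that $K/k$ be large.

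**Size.** A valid output has tiers of at most $2w$ arms. It therefore has at least $k'=\lceil K/(2w)\rceil-1\ge K/(4w)$ cuts. Take
$$g=\lfloor w^{1/3}/\log K\rfloor,\quad M=\lfloor K/g\rfloor,\quad\ell=1,\quad p=\frac{16g\log K}w,\quad t=\frac{c_1K}w.$$
The last three terms of (12) sum to at most $512w^{-2/3}+512\sqrt{c_1}+6800c_1$, which we can again make at most $0.02$.

Divide the indices into consecutive stretches of length $\lfloor w/4\rfloor$ and a shorter remainder. There are at most $8K/w$ stretches, and each contains at least $w/(8g)$ whole blocks. A given stretch has no valley with probability at most $e^{-pw/(8g)}=K^{-2}$. So with probability at least $1-1/K\ge0.94$, every stretch contains a valley.

A valley's cut has all earlier blocks below it and all later indices above it. Choosing one valley in each stretch therefore gives tiers of at most $w$ arms. By (11), $G_w\le640K/(wg\sigma^2)$. Choose $\sigma$ to make this bound equal to $H$. The budget is then $c_1gH/640$, and we conclude as for Most.

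**Exact.** It suffices to prove the bound for each of the two terms of $\Phi$.

Let $j=\min\{k,\lceil K^{1/10}\rceil\}$ and $K'=K-k+j\ge K/2$. Take the hard instances for Most with $K'$ arms, $j$ cuts, slack $1/2$ and benchmark at most $H/2$. Add $k-j$ arms with known means, far from each other and from the original arms. There are finitely many instances, so the distances can be made large enough that $H_k\le H$ on all of them.

Deleting an arm removes at most one tier. Any $k$ cuts of the enlarged instance therefore give at least $j$ cuts of the original one. Since the added arms can be simulated, Exact needs
$$\Omega\big(\Psi(K',j)H\big)=\Omega\big(\min\{(Kk^2)^{1/3},K^{2/5}\}H\big)$$
samples.

For the term $k$ we may assume $k\ge4$. Let $\nu^0$ consist of $k-1$ tied pairs and one tied group containing all remaining arms. Obtain $\nu^b$ by raising one arm of pair $b$ by $\sigma=\sqrt{3/H}$. If the $k$ groups are far enough apart, $\nu^b$ has exactly $k$ cuts and satisfies $H_k\le3/\sigma^2=H$.

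Let $A_b$ be the event that the output is the unique correct answer for $\nu^b$. These events are disjoint. If the algorithm draws at most $T=(k-1)/\sigma^2$ samples, then (10), Pinsker's inequality and Cauchy–Schwarz give
$$\frac1{k-1}\sum_{b=1}^{k-1}\mathbb P_{\nu^b}(A_b)\le\frac1{k-1}+\frac12\sqrt{\frac{\sigma^2T}{k-1}}\le\frac56.$$
So $(k-1)H/3$ samples do not suffice. This proves the bound for the term $k$ and completes the proof of Theorem 3. ∎
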